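\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title{A Second Law for Differentially Private SGD:\\ The Worst-Case Utility of Cooling Noise Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ADP-SGD method of Wu et al.\ (2021) takes the variance of the privacy noise inversely proportional to the stepsize, because this minimizes the standard upper bound on the gradient norm. We ask how noise schedules compare in the true worst case. We give a formula, tight up to universal constants in high dimension, for the worst-case utility on smooth non-convex losses. It covers all stepsizes $\eta_t\le 1/(4L\sqrt t)$ and all schedules whose temperature (stepsize times variance) does not increase. The key step is a second law of thermodynamics for the discrete iteration: such noise can raise the expected loss only logarithmically in time, where the standard bound charges linearly. The formula changes the ranking of the methods. For stepsizes $\eta/\sqrt t$, the $\log T$ advantage of ADP-SGD over DP-SGD does not exist. For stepsizes that decay linearly to zero, ADP-SGD can be polynomially worse than DP-SGD. Over a wide range of horizons, a new schedule reduces the cost of training $\lambda$ times too long from a factor $\lambda$ to a factor $O(\log\lambda)$.
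\end{abstract}

\section{Introduction}

A private training run has a fixed privacy budget, and someone must decide how to divide it among the iterations. Consider the empirical risk $F=\frac1n\sum_{i=1}^n f_i$ on $\R^d$, with smooth non-convex losses $f_i$, and the iteration
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}-\eta_t\big(\nabla f_{\xi_t}(\theta_{t-1})+\sigma_tZ_t\big),\qquad Z_t\sim\mathcal N(0,I_d),\quad t=1,\dots,T .
\end{equation}
Its \emph{utility} is $\min_{0\le t\le T}\E\|\nabla F(\theta_t)\|^2$, and smaller is better. DP-SGD \citep{bassily,abadi} keeps $\sigma_t$ constant. Wu, Wang, Cristali, Gu and Willett \citep{wu} proposed ADP-SGD, which takes $\sigma_t^2\propto1/\eta_t$. At a fixed budget this choice minimizes the utility bound of Ghadimi and Lan \citep{gl}. The bound for ADP-SGD is therefore never larger than the bound for DP-SGD, and for $\eta_t\propto1/\sqrt t$ its privacy term is smaller by a factor $\log T$.

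This is a comparison between two upper bounds. \emph{What is the actual worst-case utility of a noise schedule, and does it rank the schedules in the same order?}

The standard bound treats every perturbation as a permanent increase of the loss, to be worked off later. For adversarial noise this is accurate \citep{ds}. Privacy noise, however, is isotropic and Gaussian, so \eqref{eq:sgd} is a Langevin iteration whose temperature is proportional to $\eta_t\sigma_t^2$. ADP-SGD is exactly the schedule of constant temperature, and DP-SGD with decaying stepsizes cools. A heat bath that never warms up can lift the iterate only by increasing its entropy, and the entropy grows only logarithmically. We make this reasoning rigorous for the discrete iteration and show that the resulting bound is tight.

\paragraph{Contribution.}
\begin{itemize}
\item We bound the expected loss under any cooling schedule by an explicit one-dimensional integral (Theorem~\ref{thm:law}). We need no convexity, dissipativity or Lipschitz Hessian. The resulting utility guarantee (Theorem~\ref{thm:upper}) is never worse than the Ghadimi--Lan bound by more than a constant factor, and can be polynomially better.
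\item We prove a matching lower bound for each individual cooling schedule (Theorem~\ref{thm:tight}). It holds in polynomial dimension, and for ADP-SGD in every dimension. A second lower bound covers all schedules, cooling or not (Theorem~\ref{thm:all}).
\item For $\eta_t=\eta/\sqrt t$, the largest factor that ADP-SGD can gain over DP-SGD is $\Theta(\log\frac1{\eta L})$, however large $T$ is (Proposition~\ref{prop:sqrt}). Here $L$ is the smoothness constant.
\item We propose a tapered schedule, TDP-SGD. Suppose that the sum of the stepsizes is $\lambda$ times its best value, which depends on unknown parameters. Over a wide range of $\lambda$, the utility then exceeds the best possible one by the following factors (Proposition~\ref{prop:long}):
\[
\text{ADP-SGD: }\Theta(\lambda),\qquad \text{DP-SGD with linear decay: }\Theta(\lambda^{1/3}),\qquad \text{TDP-SGD: }O(\log(e\lambda)).
\]
\end{itemize}

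\paragraph{Notation.} The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, $\|\cdot\|$ is the Euclidean norm, and $H$ is differential entropy. We put $\cE_t=\E F(\theta_t)-\inf F$. Our $\sigma_t$ is $\alpha_t\sigma$ in the notation of \citep{wu}.

\section{Preliminaries}

The following assumptions are in force throughout.

\begin{asmp}\label{a:f}
Each $\nabla f_i$ is $L$-Lipschitz and has norm at most $G$. The point $\theta_0$ is deterministic, and $F(\theta_0)-\inf F\le D$.
\end{asmp}

\begin{asmp}\label{a:s}
The function $f_{\xi_t}$ is the average loss on a random mini-batch, with $\E f_{\xi_t}=F$ and $\E\|\nabla f_{\xi_t}(\theta)-\nabla F(\theta)\|^2\le V$ for all $\theta$. All the $\xi_t$ and $Z_t$ are independent. The numbers $\sigma_t>0$ and $0<\eta_t\le1/(4L)$ are deterministic.
\end{asmp}

One may take $V=G^2/m$ for uniform batches of size $m$, and $V=0$ for full batches. The \emph{worst-case utility} $U$ of a schedule is the supremum of its utility over all $d$-dimensional problems satisfying these assumptions. We write
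\[
\kappa_t=d\eta_t\sigma_t^2,\qquad S_t=\sum_{i\le t}\eta_i,\qquad R_t^2=\sum_{i\le t}\eta_i\kappa_i,\qquad D'=D+LV\sum_{t\le T}\eta_t^2 .
\]
We call $\kappa_t$ the \emph{temperature}. The number $S_t$ is the elapsed time, and $R_t$ is the root-mean-square distance that the noise alone would travel.

\begin{defn}[\textbf{Privacy Budget}]
A schedule has \emph{price} $P$ if $\sum_{t\le T}\sigma_t^{-2}=d/P$, or equivalently $\sum_{t\le T}\eta_t/\kappa_t=1/P$.
\end{defn}

We always compare schedules at the same price. The calibration for $(\varepsilon,\delta)$-DP in \citep[Theorem 4.1]{wu} is this constraint with $P=(16G)^2dB_\delta/(n\varepsilon)^2$, where $B_\delta$ is a logarithmic factor. For full batches, composition of Gaussian mechanisms \citep{bs} shows that every schedule of price $P=2G^2d/(n^2\rho_0)$ is $\rho_0$-zCDP.

\begin{lemma}[\textbf{Standard Descent Bound} \citep{gl}]\label{lem:gl}
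$\cE_t\le\cE_{t-1}-\frac{\eta_t}2\E\|\nabla F(\theta_{t-1})\|^2+\frac L2(\eta_t\kappa_t+\eta_t^2V)$.
\end{lemma}

Summing gives $U\le(2D'+LR_T^2)/S_T$. By Cauchy--Schwarz, $R_T^2\ge PS_T^2$, with equality exactly when $\kappa_t$ is constant. This is how \citep{wu} arrive at ADP-SGD.

\section{Cooling schedules and the TDP-SGD algorithm}\label{sec:alg}

\begin{defn}[\textbf{Cooling Schedule}]
A schedule is \emph{cooling} if $\kappa_1\ge\dots\ge\kappa_T$. For such a schedule, set $\kappa(r)=\kappa_t$ for $R_{t-1}\le r<R_t$, and define the \emph{work} up to step $k$ by
\[
W_k=\int_0^{R_k}p(r)\,dr,\qquad p(r)=\min\Big\{G,\;Lr,\;\frac{\kappa(r)}r\Big\}.
\]
\end{defn}

Up to a constant, $\kappa(r)/r$ is the outward force that isotropic noise exerts at distance $r$ from the starting point. Keeping only $Lr$ in the minimum gives the standard charge $LR_k^2/2$. Using also $\kappa(r)\le\kappa_1$ and $R_k^2\le\kappa_1S_k$, we get
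\begin{equation}\label{eq:Wlog}
W_k\le\min\big\{LR_k^2/2,\ \kappa_1\log(e+LS_k)\big\}.
\end{equation}

At price $P$, ADP-SGD has $\kappa_t=PS_T$. DP-SGD has $\kappa_t=PT\eta_t$, so it is cooling when the stepsizes do not increase. Our third schedule ties the temperature to the remaining time $M_t=\sum_{i=t}^T\eta_i$:
\begin{equation}\label{eq:tdp}
\text{TDP-SGD:}\qquad \sigma_t^2\propto\frac{\psi(M_t)}{\eta_t},\qquad \psi(M)=M\log^2\frac{e^2S_T}{M}.
\end{equation}
This rule uses neither $L$ nor $D$. It is cooling because $\psi$ increases on $(0,S_T]$. Moreover $\sum_t\eta_t/\psi(M_t)\le\int_0^{S_T}dM/\psi(M)=1/2$, so at price $P$
\begin{equation}\label{eq:tdpk}
\kappa_t\le P\psi(M_t)/2\le 2PS_T .
\end{equation}

\section{Theoretical results for cooling schedules}

Large steps taken late in the run cause a discretization error, which we measure by
\[
X_k=\sum_{t\le k:\ L^2\eta_tS_t>1/8}L^2\eta_t^2\kappa_t .
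\]
We always have $X_k\le LR_k^2/4$. If $\eta_t\le1/(4L\sqrt t)$ for all $t$, then $X_k=0$. This includes every stepsize schedule whose peak is at most $1/(4L\sqrt T)$.

\begin{thm}[\textbf{Second Law}]\label{thm:law}
For every cooling schedule, every dimension and every $0\le k\le T$,
\[
\E F(\theta_k)-\inf F\le 2D'+17W_k+4X_k .
\]
\end{thm}

The proof is in Appendix~\ref{app:law}. At constant temperature $\kappa$, the work is at most $\kappa\log(e+LS_k)$, whereas Lemma~\ref{lem:gl} charges $\kappa LS_k/2$.

\begin{thm}[\textbf{Utility Guarantee}]\label{thm:upper}
For every cooling schedule, every dimension and every $0\le k<T$,
\[
\min_{k\le t<T}\E\|\nabla F(\theta_t)\|^2\le L\kappa_{k+1}+\frac{5D'+34W_k+8X_k}{S_T-S_k}.
\]
\end{thm}

\begin{proof}
Summing Lemma~\ref{lem:gl} over $t>k$ gives $\sum_{t>k}\eta_t\E\|\nabla F(\theta_{t-1})\|^2\le2\cE_k+L\kappa_{k+1}(S_T-S_k)+D'$. Now apply Theorem~\ref{thm:law}.
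\end{proof}

We also have the trivial bound $\|\nabla F(\theta_0)\|^2\le\min\{G^2,2LD\}$. The next theorem shows that these bounds together are tight.

\begin{thm}[\textbf{Worst-Case Utility}]\label{thm:tight}
For a cooling schedule, define
\[
Q=\min\Big\{G^2,\ LD,\ \min_{0\le k<T}\Big[L\kappa_{k+1}+\frac{D+W_k}{S_T-S_k}\Big]\Big\}.
\]
\begin{enumerate}
\item[(a)] If $\eta_t\le1/(4L\sqrt t)$ for all $t$ and $D'\le2D$, then $U\lesssim Q$ in every dimension.
\item[(b)] If $d\ge d_0:=CT^2(1+L^2R_T^2/Q)^3$, where $C$ is a universal constant, then $U\gtrsim Q$.
\item[(c)] For ADP-SGD, $U\gtrsim Q=\min\{G^2,\,LD,\,D/S_T+LPS_T\}$ in every dimension.
\end{enumerate}
\end{thm}

Part (a) follows from Theorem~\ref{thm:upper}. Parts (b) and (c) are proved in Appendix~\ref{app:lower}. The condition $D'\le2D$ says that sampling noise is not the dominant error. Both $Q$ and $d_0$ depend on the noise only through the temperatures. Whenever we let $d$ grow, we hold $\eta_t$ and $\kappa_t$ fixed, which corresponds to $n\propto\sqrt d$ at a fixed level of privacy.

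The next result, also proved in Appendix~\ref{app:lower}, provides a benchmark for all schedules.

\begin{thm}[\textbf{Lower Bound for Arbitrary Schedules}]\label{thm:all}
For every schedule $(\eta_t,\kappa_t)_{t\le T}$ of price $P$, cooling or not,
\[
\liminf_{d\to\infty}U\gtrsim Q_0:=\min\big\{G^2,\ LD,\ \max\{D/S_T,\sqrt{LDP}\}\big\}.
\]
\end{thm}

\begin{remark}[\textbf{When ADP-SGD is optimal}]
Put $Q_*=\sqrt{LDP}$ and $S_*=\sqrt{D/(LP)}$. If $S_T\le S_*$ and $D'\le2D$, then ADP-SGD matches Theorem~\ref{thm:all}. So for short horizons in high dimension, it is optimal up to a constant among all noise schedules. Other schedules can do substantially better only when $S_T>S_*$.
\end{remark}

\section{Examples}

The proofs for this section are in Appendix~\ref{app:ex}. A superscript on $U$ names the noise schedule.

\subsection{Example 1: polynomially decaying stepsizes}

\begin{prop}[\textbf{ADP-SGD vs.\ DP-SGD for square-root decay}]\label{prop:sqrt}
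Let $\eta_t=\eta/\sqrt{t_0+t}$ with $0\le t_0\le T$ and $\eta\le1/(4L)$. Put $\ell=\log\frac1{\eta L}$. In every dimension,
\begin{equation}\label{eq:sqrt}
U^{\rm DP}\lesssim\frac{D}{\eta\sqrt T}+\frac{\eta LV(1+\log T)}{\sqrt T}+\ell\,\eta LP\sqrt T .
\end{equation}
If $V(1+\log T)\le PT$, then $U^{\rm DP}\lesssim\ell\,U^{\rm ADP}$. Conversely, if $t_0=V=0$ and $T\ge(\eta L)^{-4}$, then there are $D,G,d$ for which $U^{\rm DP}\gtrsim\ell\,U^{\rm ADP}$.
\end{prop}

The bound for DP-SGD in \citep[Proposition 5.1]{wu} has a factor of order $\log T$ where \eqref{eq:sqrt} has $\ell$. For $\eta=1/(4L)$, ADP-SGD thus gains at most a universal constant. The condition on $V$ is mild, because $PT=d\sigma^2$ for DP-SGD with noise level $\sigma$. The privacy proof in \citep{wu} requires $\sigma\ge G/m$, and then the condition holds as soon as $d\ge m(1+\log T)$.

\begin{remark}[\textbf{Faster decay}]\label{rem:fast}
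A gain that grows with $T$ does occur for $\eta_t=\eta t^{-q}$ with $1/2<q<1$. For $V=0$ and suitable $D,G,d$, we have $U^{\rm DP}/U^{\rm ADP}\ge c_q\min\{T^{2q-1},\eta LT^{1-q}\}$, where $c_q>0$ depends only on $q$.
\end{remark}

\subsection{Example 2: long horizons and stepsizes that decay to zero}

The best horizon $S_*$ depends on $L$ and $D$, which are usually unknown. We now measure the cost of overshooting it. Put $K=LS_*=\sqrt{LD/P}$, which scales as $n\varepsilon/\sqrt d$ up to logarithms.

\begin{prop}[\textbf{ADP-SGD vs.\ DP-SGD vs.\ TDP-SGD}]\label{prop:long}
Suppose that $\eta_t\le1/(4L\sqrt t)$, $D'\le2D$, $G^2\ge LD$ and $K\ge e$. Let $\lambda=S_T/S_*$ lie in $[1,K/\log K]$.
\begin{enumerate}
\item[(a)] In every dimension, $U^{\rm ADP}\asymp\lambda Q_*$.
\item[(b)] In every dimension, $U^{\rm TDP}\lesssim\log(e\lambda)\,Q_*$.
\item[(c)] Let $\eta_t=\eta\big(1-\frac{t-1}T\big)$ or $\eta_t=\eta\big(1-\sqrt{(t-1)/T}\big)$. Then $U^{\rm DP}\lesssim\lambda^{1/3}Q_*$ in every dimension, and $U^{\rm DP}\asymp\lambda^{1/3}Q_*$ for $d\ge d_0$.
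\end{enumerate}
\end{prop}

The second schedule in (c) has the shape used in the experiments of \citep{wu}. On it, ADP-SGD is worse than DP-SGD in the worst case by a factor $\gtrsim\lambda^{2/3}$. The standard bound cannot detect (b) or (c), even if it is applied to the best prefix of the run. Indeed, every cooling schedule has $LR_k^2/S_k\ge LR_T^2/S_T\ge\lambda Q_*$.

By Theorem~\ref{thm:all}, TDP-SGD is within $O(\log(e\lambda))$ of the best of all schedules in high dimension. Outside the stated range of $\lambda$ it still satisfies $U^{\rm TDP}\lesssim U^{\rm ADP}$, by \eqref{eq:tdpk} and Theorem~\ref{thm:tight}(a,c). One can also avoid the factor $\lambda$ by spending almost the whole budget at the start, but this amounts to early stopping. The guarantees in (b) and (c) are attained in a final window of the run.

\section{Related work}

\paragraph{Allocation of the privacy budget.} The algorithm, the utility measure and the comparison that we study come from \citep{wu}. Lee and Kifer \citep{lk} argued heuristically that the noise should shrink as training proceeds. Hong, Wang and Zhou \citep{hong} derived decaying noise by optimizing an upper bound under the Polyak--\L ojasiewicz condition. Biccari and Song \citep{biccari} treat the allocation as a control problem, whose objective is the distance to the noiseless final iterate of a given model. These works do not determine the worst case over smooth non-convex losses. Variance-reduced private methods \citep{arora} attain better rates than $Q_*$, but they are not of the form \eqref{eq:sgd}.

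\paragraph{Tightness of the standard bound.} Drori and Shamir \citep{ds} showed that the optimally tuned Ghadimi--Lan rate is tight, even for Gaussian noise. Their non-convex construction uses two-valued noise in a fresh coordinate at each step. It raises the loss by $L/16$ times the total variance of the perturbations of the iterates, so Theorem~\ref{thm:law} fails for general noise. We borrow their idea of storing loss and spending it on a slope, and their use of the intermediate value theorem to place an iterate on a slope. Fang, Lin and Zhang \citep{fang} improve the standard rate for well-spread noise, assuming a Lipschitz Hessian and averaging the iterates.

\paragraph{Free energy of Langevin dynamics.} Fournier and Tardif \citep{ft} use the unnormalized free energy to obtain a time-uniform a priori estimate for continuous-time annealing, assuming that $e^{-\alpha F}$ is integrable for some $\alpha>0$. This is the closest precedent that we know for Theorem~\ref{thm:law}. Tsipory et al.\ \citep{tsipory} apply the second law to regularized Langevin dynamics with a Gibbs stationary law. Our losses need not have a Gibbs law. Our one-step lemma adapts the interpolation argument of \citep{vw,bal}, a gradient estimate from \citep{chewi}, and the Jacobian formula for the entropy of SGD used in \citep{mda}.

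\section{Conclusion and future work}

We determined the worst-case utility of every cooling schedule with stepsizes at most $1/(4L\sqrt t)$, in high dimension and when sampling noise does not dominate. Constant temperature is optimal up to the horizon $S_*$, and cooling can be polynomially better beyond it. These are worst-case statements, so they do not conflict with the upper bounds or the experiments of \citep{wu}.

We have not shown that the term $X_k$ is necessary for larger stepsizes. We also have no formula for temperatures that oscillate. Finally, our stepsizes are deterministic, so the AdaGrad example of \citep{wu} remains open.

\begin{thebibliography}{99}\small
\bibitem{abadi} M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
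\bibitem{bal} K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. arXiv:2202.05214.
\bibitem{bassily} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{biccari} U. Biccari, Y. Song. When to spend privacy: optimal allocation in private learning. arXiv:2610.39954.
\bibitem{bs} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{chewi} S. Chewi, M. A. Erdogdu, M. B. Li, R. Shen, M. Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. COLT, 2022.
\bibitem{ct} T. Cover, J. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem{ds} Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. arXiv:1910.01845.
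\bibitem{fang} C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. COLT, 2019.
\bibitem{ft} N. Fournier, C. Tardif. On the simulated annealing in $\R^d$. arXiv:2003.06360.
\bibitem{gl} S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
\bibitem{hong} J. Hong, Z. Wang, J. Zhou. Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent. arXiv:2101.07413.
\bibitem{lk} J. Lee, D. Kifer. Concentrated differentially private gradient descent with adaptive per-iteration privacy budget. KDD, 2018.
\bibitem{mda} D. Maclaurin, D. Duvenaud, R. P. Adams. Early stopping is nonparametric variational inference. arXiv:1504.01344.
\bibitem{tsipory} M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
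\bibitem{vw} S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
\bibitem{wu} X. Wu, L. Wang, I. Cristali, Q. Gu, R. Willett. Adaptive differentially private empirical risk minimization. arXiv:2110.07435.
\end{thebibliography}

\appendix

\section{Proof for Theorem \ref{thm:law}}\label{app:law}

For a random vector $x$ in $\R^d$, let $N(x)=\frac d{2\pi e}e^{2H(x)/d}$. We use four standard facts about entropy (see \citep{ct}):
\begin{itemize}
\item conditioning does not increase entropy;
\item $N(x)\le\E\|x-\theta_0\|^2$;
\item $N(x+x')\ge N(x)+N(x')$ for independent $x,x'$ (the entropy power inequality);
\item $H(\Gamma(x))=H(x)+\E\log|\det\partial\Gamma(x)|$ for a bi-Lipschitz bijection $\Gamma$, by change of variables.
\end{itemize}
Jacobians and Hessians are understood almost everywhere. For $t\ge1$, the vector $\theta_t$ has a bounded density and a finite second moment, so $H_t=H(\theta_t)$ is finite. Put $N_t=N(\theta_t)$ and $N_0=0$.

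\subsection{One step of the iteration}

\begin{lemma}[\textbf{Free Energy}]\label{lem:step}
For $t\ge2$,
\[
\cE_t-\cE_{t-1}-\frac{\kappa_t}{2d}(H_t-H_{t-1})\le\min\big\{\eta_tG^2,\ L\eta_t^2V+4L^2\eta_t^2\kappa_t\big\}.
\]
\end{lemma}

\begin{proof}
Drop the index $t$, and put $x=\theta_{t-1}$ and $\tau=\kappa/(2d)$. Split $\nabla f_\xi(x)=a+b$ in one of two ways:
\[
\text{(I)}\quad a=\nabla f_\xi(x),\ b=0;\qquad\qquad \text{(II)}\quad a=\nabla F(x),\ b=\nabla f_\xi(x)-\nabla F(x).
\]
Let $B$ be an independent Brownian motion, and put $x_u=x-\eta b-ua+\sqrt{2\tau}B_u$ for $0<u\le\eta$. Then $x_\eta$ has the law of $\theta_t$. The density $\pi_u$ of $x_u$ is a Gaussian convolution, so it is smooth and positive. Since gradients are bounded, it has Gaussian tails. Differentiating the convolution gives
\[
\partial_u\pi_u=\operatorname{div}\big(\pi_u\,(\E[a\mid x_u=\cdot\,]+\tau\nabla\log\pi_u)\big).
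\]
Define
\[
\mathcal A(u)=\E F(x_u)-\tau H(x_u),\quad v=\nabla F(x_u)+\tau\nabla\log\pi_u(x_u),\quad J=\E\|v\|^2,\quad e_u=\nabla F(x_u)-a .
\]
Integration by parts gives
\begin{equation}\label{eq:diss}
\mathcal A'(u)=-J+\E\langle v,e_u\rangle .
\end{equation}
For fixed $\xi$, the map $x\mapsto\eta b+ua$ is $\frac34$-Lipschitz, so $x\mapsto x-\eta b-ua$ is a bi-Lipschitz bijection. Conditioning on $(\xi,B_u)$, we get
\begin{equation}\label{eq:jac}
H(x_u)\ge H(x)+\E\log\det(I-\eta\,\partial b-u\,\partial a).
\end{equation}
Write $\mathcal A_0=\E F(x)-\tau H(x)$. We must bound $\mathcal A(\eta)-\mathcal A_0$.

\emph{Splitting (I).} By \eqref{eq:jac}, $\limsup_{u\downarrow0}\mathcal A(u)\le\mathcal A_0$. By \eqref{eq:diss}, $\mathcal A'\le\E\|e_u\|^2/4\le G^2$. This gives the first bound.

\emph{Splitting (II).} Given $x$, both $b$ and $\partial b$ have mean zero. Hence $\E F(x-\eta b)\le\E F(x)+L\eta^2V/2$. The symmetric matrix $\eta\,\partial b$ has norm at most $2L\eta\le1/2$, and $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$. So $\E\log\det(I-\eta\,\partial b)\ge-4dL^2\eta^2$, and \eqref{eq:jac} yields
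\begin{equation}\label{eq:start}
\limsup_{u\downarrow0}\mathcal A(u)\le\mathcal A_0+L\eta^2V/2+2L^2\eta^2\kappa .
\end{equation}
Expanding $J$ and integrating the cross term by parts gives
\[
J\ge\E\|\nabla F(x_u)\|^2-2\tau\,\E\Delta F(x_u)\ge\E\|\nabla F(x_u)\|^2-L\kappa .
\]
Next, since $\|a\|\le\|\nabla F(x_u)\|+\|e_u\|$ and $Lu\le1/4$,
\[
\|e_u\|\le L\|x_u-x\|\le L\|\sqrt{2\tau}B_u-\eta b\|+Lu\|\nabla F(x_u)\|+\|e_u\|/4 .
\]
Therefore $\E\|e_u\|^2\le4L^2\big(u\kappa+\eta^2V+u^2(J+L\kappa)\big)$. As $2L^2u^2\le1/8$, \eqref{eq:diss} gives
\[
\mathcal A'(u)\le-J/2+\E\|e_u\|^2/2\le2L^2(u\kappa+\eta^2V+u^2L\kappa).
\]
The integral of the right side over $(0,\eta]$ is at most $2L^2\eta^2\kappa+L\eta^2V/2$. Adding \eqref{eq:start} gives the second bound.
\end{proof}

\subsection{Summing over the iterations}

The case $k=0$ is trivial. Fix $k\ge1$, and within this proof set $\kappa_{k+1}=0$. We use repeatedly that cooling implies $S_t\le R_t^2/\kappa_t$.

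\emph{Step One: the initial phase.} Put $\phi(r)=r\min\{G,Lr\}$, so that $p(r)=\min\{\phi(r),\kappa(r)\}/r$. Let $j\in\{1,\dots,k\}$ be the least index with $\phi(R_j)\ge\kappa_{j+1}$, and put $A=\phi(R_j)$. We claim that
\begin{equation}\label{eq:A}
\kappa_{j+1}\le A\le\tfrac54\kappa_j,\qquad A\le\tfrac52W_j .
\end{equation}
By minimality, $\phi(R_{j-1})<\kappa_j$. If $LR_{j-1}^2<\kappa_j$, then $A\le LR_{j-1}^2+L\eta_j\kappa_j\le\frac54\kappa_j$. Otherwise $GR_{j-1}<\kappa_j$ and $R_j^2\le\frac54R_{j-1}^2$, so again $A\le GR_j\le\frac54\kappa_j$. It follows that $p(r)\ge\frac45\min\{G,Lr\}$ on $[0,R_j)$. This minimum is concave, so $W_j\ge\frac25A$.

For $j<t\le k$, put $m_t=\kappa_t-\kappa_{t+1}\ge0$ and $y_t=R_t/R_j\ge1$. On $[R_j,R_k)$ we have $p(r)=\kappa(r)/r$. With all sums over $j<t\le k$, summation by parts and comparison with an integral give
\begin{equation}\label{eq:abel}
\sum m_t\le A,\qquad\sum m_t\log y_t=W_k-W_j,\qquad\sum m_t\log\frac A{\kappa_t}\le\int_0^A\log\frac Av\,dv=A .
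\end{equation}
We distinguish \emph{Case L}, in which $A=LR_j^2$, from \emph{Case G}, in which $A=GR_j$.

\emph{Step Two: loss and entropy at step $j$.} We show that
\begin{equation}\label{eq:atj}
\cE_j\le D+\tfrac94A+LV\sum_{t\le j}\eta_t^2,\qquad N_j\ge e^{-3}R_j^2 .
\end{equation}
In Case L, the first bound follows from Lemma~\ref{lem:gl}. Given $\xi_t$, a gradient step has Jacobian determinant at least $(1-L\eta_t)^d$. The entropy power inequality then gives $N_t\ge(1-L\eta_t)^2N_{t-1}+\eta_t\kappa_t$. Now $LS_j\le A/\kappa_j\le5/4$, and $1-s\ge e^{-6s/5}$ on $[0,1/4]$. Hence $N_j\ge e^{-3}R_j^2$.

In Case G,
\[
\cE_j\le D+G\,\E\|\theta_j-\theta_0\|\le D+GR_j+G^2S_j\le D+A+A^2/\kappa_j\le D+\tfrac94A .
\]
For the entropy, compare \eqref{eq:sgd} with the same iteration without gradients, conditionally on the batches. The chain rule and data processing give
\[
\mathrm{KL}\big(\theta_j\,\big\|\,\mathcal N(\theta_0,R_j^2I/d)\big)\le\sum_{t\le j}\frac{G^2}{2\sigma_t^2}=\frac{dG^2}2\sum_{t\le j}\frac{\eta_t}{\kappa_t}\le\frac d2\cdot\frac{A^2}{\kappa_j^2}\le d .
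\]
The left side is at least $\frac d2\log(2\pi R_j^2/d)-H_j$. Thus $N_j\ge e^{-3}R_j^2$ here too.

\emph{Step Three: entropy after step $j$.} For $j<t\le k$, we claim that
\begin{equation}\label{eq:moment}
\E\|\theta_t-\theta_0\|^2\le4R_j^2\,y_t^4\,(A/\kappa_t)^2\,(1+2D'/A).
\end{equation}
Note that $A/\kappa_t\ge1$. In Case G, the left side is at most $(R_t+GS_t)^2$, and $GS_t\le R_jy_t^2A/\kappa_t$. This gives \eqref{eq:moment}.

In Case L, put $\Sigma=R_t^2+V\sum_{i\le t}\eta_i^2$. The vector $\theta_t-\theta_0$ equals $-\sum_{i\le t}\eta_i\nabla F(\theta_{i-1})$ plus a martingale with second moment at most $\Sigma$. Lemma~\ref{lem:gl} gives $\sum_{i\le t}\eta_i\E\|\nabla F(\theta_{i-1})\|^2\le2D+L\Sigma$. By Cauchy--Schwarz,
\[
\E\|\theta_t-\theta_0\|^2\le2\Sigma+2S_t(2D+L\Sigma)\le\tfrac2L(1+LS_t)(2D+L\Sigma).
\]
Since $1+LS_t\le2y_t^2A/\kappa_t$ and $2D+L\Sigma\le Ay_t^2+2D'$, we again obtain \eqref{eq:moment}.

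By \eqref{eq:atj} and \eqref{eq:moment}, $\log(N_t/N_j)\le4.4+4\log y_t+2\log(A/\kappa_t)+2D'/A$. Summing by parts and using \eqref{eq:abel},
\begin{equation}\label{eq:heat}
\sum_{t=j+1}^k\frac{\kappa_t}{2d}(H_t-H_{t-1})=\frac14\sum_{t=j+1}^km_t\log\frac{N_t}{N_j}\le1.6A+(W_k-W_j)+\frac{D'}2 .
\end{equation}

\emph{Step Four: the error terms.} We sum the right side of Lemma~\ref{lem:step} over $j<t\le k$, setting aside the terms $L\eta_t^2V$. Put $s=R_j^2/A$. There are three kinds of steps.
\begin{itemize}
\item Steps with $S_t\le s$ contribute at most $A$. In Case G this holds because $G^2s=A$. In Case L it holds because $4L^2\eta_t^2\kappa_t\le L\eta_tA$ and $Ls=1$.
\item Steps with $S_t>s$ and $L^2\eta_tS_t>1/8$ contribute at most $4X_k$.
\item Every other step satisfies $4L^2\eta_t^2\le\frac{\eta_t}{2S_t}\le\frac{\eta_t}{s+S_t}\le\log\frac{s+S_t}{s+S_{t-1}}$. Extend the sum to all $j<t\le k$ and sum by parts. By \eqref{eq:abel}, these steps contribute at most
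\[
\sum m_t\log(1+S_t/s)\le\sum m_t\log(2y_t^2A/\kappa_t)\le1.7A+2(W_k-W_j).
\]
\end{itemize}
Together with \eqref{eq:atj} and \eqref{eq:heat}, this gives
\[
\cE_k\le\tfrac32D'+6.55A+3(W_k-W_j)+4X_k .
\]
The theorem now follows from $A\le\frac52W_j$. \qed

\section{Proofs for Theorems \ref{thm:tight} and \ref{thm:all}}\label{app:lower}

All our examples have $f_1=\dots=f_n=F$, so they are admissible for every $V\ge0$. If $\Phi'$ is $L$-Lipschitz on $[0,\infty)$ and $\Phi'(0)=0$, then $z\mapsto\Phi(\|z\|)$ has an $L$-Lipschitz gradient, because its Hessian has eigenvalues $\Phi''(r)$ and $\Phi'(r)/r$. Throughout, $\gamma=1/300$.

\subsection{A well that keeps the gradient large at high temperature}

For $\mu>0$, a \emph{$\mu$-well} is the function $F_1(y)=\int_0^{\|y\|}\min\{Lr/2,\mu\}\,dr$ on a block of at least $d/2$ coordinates, started at $\|y_0\|=2\mu/L$. Its gradient has norm at most $\mu$, and its initial gap is $\mu^2/L$.

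\begin{lemma}\label{lem:well}
For any schedule, let $\cC$ be a set of steps containing every $t$ with $L\kappa_t<8\mu^2$. Then
\[
\E\|\nabla F_1(y_t)\|^2\ge\frac{\mu^2}{24}\Big(1-\sum_{i\in\cC,\,i\le t}L\eta_ie^{-L(S_t-S_i)}\Big).
\]
\end{lemma}

\begin{proof}
Let $Y_t$ be the Gaussian chain obtained by running \eqref{eq:sgd} on $L\|y\|^2/4$ from $y_0$. The map $r\mapsto r-\eta_t\min\{Lr/2,\mu\}$ is increasing and is at least $(1-L\eta_t/2)r$. The norm of an isotropic Gaussian vector is stochastically increasing in the norm of its mean. By induction, $\|y_t\|$ stochastically dominates $\|Y_t\|$.

Put $\nu_t=L^2\E\|Y_t\|^2/4$. Since $\E\|Y_t\|^4\le3(\E\|Y_t\|^2)^2$, the Paley--Zygmund inequality gives $L^2\|Y_t\|^2/4\ge\nu_t/2$ with probability at least $1/12$. Hence $\E\|\nabla F_1(y_t)\|^2\ge\min\{\mu^2,\nu_t\}/24$. Finally, $\nu_0=\mu^2$ and $\nu_t\ge(1-L\eta_t)\nu_{t-1}+L^2\eta_t\kappa_t/8$. Therefore
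\[
1-\nu_t/\mu^2\le(1-L\eta_t)(1-\nu_{t-1}/\mu^2)+L\eta_t\mathbf 1\{t\in\cC\}.
\]
Iterating this inequality proves the lemma.
\end{proof}

\subsection{Proof for Theorem \ref{thm:tight}(b,c)}

Put $\mu=\gamma\sqrt Q$, and let $k$ be the number of steps with $L\kappa_t\ge Q/2$. By Lemma~\ref{lem:well}, a $\mu$-well keeps the expected squared gradient at least $\mu^2/24$ for all $t\le k$. If $k=T$, we are done in every dimension. Otherwise put $w=S_T-S_k$. Since $L\kappa_{k+1}<Q/2$, the definition of $Q$ gives
\begin{equation}\label{eq:fund}
Qw\le2(D+W_k),\qquad Q\le LD,\qquad Q\le G^2 .
\end{equation}
Put $\Lambda=LR_k/\sqrt Q$.

\paragraph{The case $\Lambda\le1$.} Here $S_k\le2LR_k^2/Q\le2/L$ and $W_k\le LR_k^2/2\le D/2$. So $Qw\le3D$ and $QS_T\le5D$. Also $R_T^2\le Q/L^2+Qw/(2L)\le5D/(2L)$, which gives $\sqrt Q\,R_T\le2D$.

Let $F$ depend on one coordinate $x$, started at $0$. Let its derivative equal $-\mu$ for $x\le\mu S_T+2R_T$, then rise at rate $L$ until it reaches $0$, and stay there. The initial gap is $\mu^2S_T+2\mu R_T+\mu^2/(2L)\le D$. The drift never exceeds $\mu$, and the accumulated noise has variance at most $R_T^2$. By Chebyshev's inequality, each iterate has derivative $-\mu$ with probability at least $3/4$. So $U\gtrsim Q$ in every dimension.

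At constant temperature, $k$ is either $T$ or $0$, and $k=0$ implies $\Lambda=0$. Also the inner minimum in the definition of $Q$ is then attained at index $0$. This proves (c).

\paragraph{The case $\Lambda>1$.} We take $F(y,z)=F_1(y)+\Phi(\|z\|)$, where $F_1$ is a $\mu$-well on $\lceil d/2\rceil$ coordinates. The block $z$ starts at $0$ and has $\beta d=\lfloor d/2\rfloor$ coordinates, so $\beta\in[1/3,1/2]$. The noise will push $z$ up a hill of height comparable to $W_k$. The iterate will then descend the far side, with slope $\mu$, during steps $k,\dots,T$. Put
\[
h=\mu/L\le\gamma R_k,\qquad\zeta=h/(2\Lambda)\le h/2 .
\]

\emph{Step One: the hill.} Let $\bar p$ equal $p$ on $[0,R_k)$ and $0$ elsewhere. Define $g(0)=0$ and
\[
g(r)=\frac1{100r}\int_{4r}^{8r}\bar p(v)\,dv,\qquad\text{so that}\quad g'(r)=-\frac{g(r)}r+\frac{8\bar p(8r)-4\bar p(4r)}{100r}\quad\text{a.e.}
\]
From $\bar p(v)\le\min\{G,Lv\}$ we get $0\le g(r)\le\min\{G/25,Lr/4\}$ and $|g'|\le L$. The function $g$ vanishes on $[R_k/4,\infty)$. By Fubini's theorem, $\int_0^\infty g=W_k\log2/100\ge W_k/150$. From $\bar p(v)\le\kappa_t/v$ for $v\ge R_{t-1}$, we get
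\begin{equation}\label{eq:g}
rg(r)\le\kappa_t/100\quad\text{and}\quad-r^2g'(r)\le\kappa_t/50\qquad\text{for }r\ge R_{t-1}/4 .
\end{equation}
For $\rho\in[R_k/4,R_k]$, let $\Phi(0)=0$ and
\[
\Phi'(r)=g(r)-\min\{\mu,L(r-\rho)_+\}.
\]
The two terms vary on non-overlapping intervals, so $\Phi'$ is $L$-Lipschitz.

\emph{Step Two: timing the descent.} Define a deterministic orbit by
\[
r_0=0,\qquad r_t=\Psi_t(r_{t-1}),\qquad\Psi_t(r)=\sqrt{(r-\eta_t\Phi'(r))^2+\beta\eta_t\kappa_t}.
\]
Each $\Psi_t$ is increasing on $[0,\infty)$. By \eqref{eq:g},
\[
\Psi_t(R_{t-1}/2)^2\ge R_{t-1}^2/4+(1/3-1/50)\eta_t\kappa_t\ge R_t^2/4 .
\]
Hence $r_t\ge R_t/2$ for all $t$ and all $\rho$.

For $\rho=R_k/4$, this gives $r_k-\rho\ge R_k/4\ge2h$. For $\rho=R_k$, we have $\Phi'\ge0$ on $[0,R_k]$, so by induction $r_t\le R_t$ for $t\le k$, and $r_k-\rho\le0$. Since $r_k$ is continuous in $\rho$, we may fix $\rho$ so that
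\[
r_k=\rho+2h .
\]
Then $r_k\le2R_k$ and $\rho-\zeta\ge R_k/2-3h\ge R_k/4$. Once the orbit enters $[R_k/4,\infty)$, it is strictly increasing.

\emph{Step Three: the initial gap.} For $t>k$, we have $r_{t-1}\ge R_k/2$ and $L\kappa_t<Q/2$. Therefore
\[
r_t-r_{t-1}\le\eta_t\big(\mu+\kappa_t/(2R_k)\big)\le\eta_t\sqrt Q .
\]
Modify $\Phi'$ so that it rises linearly from $-\mu$ to $0$ on $[r_T+h,r_T+2h]$ and vanishes afterwards. This does not change the orbit. By \eqref{eq:fund}, the total descent of $\Phi$ is at most
\[
\mu(w\sqrt Q+4h)\le2\gamma(D+W_k)+4\gamma^2D\le W_k/150+D/2 .
\]
It is preceded by an ascent of at least $W_k/150$, so $\inf\Phi\ge-D/2$. The well has initial gap at most $\gamma^2D$. Also $\|\nabla F\|^2\le\mu^2+(G/25)^2\le G^2$. Thus $F$ satisfies Assumption~\ref{a:f}.

\emph{Step Four: expansion at the top of the hill.} Let $\mathcal I=\{t:\rho-\zeta\le r_{t-1}\le\rho+h+\zeta\}$. This is a set of consecutive indices, and each $t\in\mathcal I$ has $t\le k$ and $r_t\le r_k$. For $t\in\mathcal I$, put $\tilde r=r_{t-1}-\eta_t\Phi'(r_{t-1})$. Then
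\[
\tilde r-r_{t-1}\ge L\eta_t(r_{t-1}-\rho-\zeta),\qquad
r_t-\tilde r=\frac{\beta\eta_t\kappa_t}{r_t+\tilde r}\ge\frac{\eta_t\kappa_t}{12R_k}\ge\frac{\eta_t\sqrt Q}{24\Lambda}\ge3L\eta_t\zeta .
\]
Adding these gives $r_t-\rho+2\zeta\ge(1+L\eta_t)(r_{t-1}-\rho+2\zeta)$. Along $\mathcal I$, this quantity starts at $\zeta$ or more and ends at $3h$ or less. Hence
\begin{equation}\label{eq:exp}
\prod_{t\in\mathcal I}(1+L\eta_t)\le3h/\zeta=6\Lambda .
\end{equation}

\emph{Step Five: the random iterates follow the orbit.} Write $\|z_t\|=\Psi_t(\|z_{t-1}\|)+\omega_t$. Given $z_{t-1}$, the vector $z_t$ is Gaussian with covariance $(\eta_t\kappa_t/d)I$. So $\|z_t\|^2$ has conditional mean $\Psi^2:=\Psi_t(\|z_{t-1}\|)^2$ and conditional variance at most $4\Psi^2\eta_t\kappa_t/d$. Since $|\omega_t|\le\big|\|z_t\|^2-\Psi^2\big|/\Psi$, we get $\E|\omega_t|\le2R_t/\sqrt d$. By Markov's inequality, with probability at least $1/2$,
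\[
\sum_{t\le T}|\omega_t|/R_t\le4T/\sqrt d .
\]
On this event, we prove by induction that
\begin{equation}\label{eq:track}
\frac{\big|\|z_t\|-r_t\big|}{R_t}\le\prod_{i\in\mathcal I,\,i\le t}(1+L\eta_i)\ \sum_{i\le t}\frac{|\omega_i|}{R_i}.
\end{equation}
By \eqref{eq:exp}, the right side is at most $24\Lambda T/\sqrt d$. For $d\ge d_0$ with $C=(48/\gamma)^2$, this is at most $\zeta/R_T$. So \eqref{eq:track} implies $\big|\|z_t\|-r_t\big|\le\min\{\zeta,R_t/4\}$.

The case $t=1$ is immediate. For $t\ge2$, consider the segment between $r_{t-1}$ and $\|z_{t-1}\|$. On it, $\Psi_t$ has Lipschitz constant at most $1+\chi$, where $\chi=\eta_t\operatorname{ess\,sup}(-\Phi'')_+\le L\eta_t$. This settles the induction step when $t\in\mathcal I$. If $t\notin\mathcal I$, the induction hypothesis shows that the segment avoids $(\rho,\rho+h)$ and lies in $[R_{t-1}/4,\infty)$. Then \eqref{eq:g} gives $\chi\le0.32\,\eta_t\kappa_t/R_{t-1}^2$. So $(1+\chi)^2\le1+3\chi\le R_t^2/R_{t-1}^2$, which again gives \eqref{eq:track}.

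Consequently, with probability at least $1/2$, we have $\|z_t\|\in[\rho+h,r_T+h]$ for all $t\ge k$. On this interval $\Phi'=-\mu$. So $\E\|\nabla F(\theta_t)\|^2\ge\mu^2/2$ for $t\ge k$, while the well covers $t\le k$. Thus $U\ge\gamma^2Q/24$. \qed

\subsection{Proof for Theorem \ref{thm:all}}

Put $\mu=\gamma\sqrt{Q_0}$ and $\cC=\{t:L\kappa_t<Q_0\}$. Since the price is $P$,
\[
\sum_{t\in\cC}\eta_t\le\min\{S_T,\ Q_0/(LP)\}\le D/Q_0 .
\]
Place a $\mu$-well on $d-1$ coordinates. If $\cC$ is empty, Lemma~\ref{lem:well} finishes the proof. Otherwise, for $0\le t\le T$, put
\[
q_t=\sum_{i\in\cC}L\eta_ie^{-L|S_t-S_i|}>0,\qquad v_t=\mu\sqrt{q_t}.
\]
Over one step, the kernel $e^{-L|s|}$ changes by a factor of at most $e^{L\eta_t}\le e^{1/4}$. Also $\int_\R Le^{-L|s|}ds=2$ and $2e^{1/4}\le3$. It follows that
\[
q_t\le3,\qquad\sum_{t=1}^T\eta_tq_{t-1}\le3\sum_{i\in\cC}\eta_i,\qquad|v_t-v_{t-1}|\le L\eta_tv_{t-1}.
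\]
Let $x_0=0$ and $x_t=x_{t-1}+\eta_tv_{t-1}$. On the remaining coordinate, started at $0$, define $F_2$ by $F_2'(x_t)=-v_t$, with linear interpolation in between. Keep $F_2'$ constant to the left of $0$. To the right of $x_T$, let it rise at rate $L$ until it reaches $0$. Then $F_2'$ is $L$-Lipschitz, $|F_2'|^2\le3\mu^2$, and
\[
F_2(0)-\inf F_2\le\tfrac54\sum_t\eta_tv_{t-1}^2+v_T^2/(2L)\le6\gamma^2D .
\]
So $F=F_1+F_2$ satisfies Assumption~\ref{a:f}. As $d\to\infty$, the noise variance $\eta_t\kappa_t/d$ in this coordinate tends to zero, and its $t$-th iterate tends to $x_t$ in probability. By Lemma~\ref{lem:well}, for every $t$,
\[
\liminf_{d\to\infty}\E\|\nabla F(\theta_t)\|^2\ge\mu^2q_t+\frac{\mu^2}{24}(1-q_t)\ge\frac{\mu^2}{24}.
\]
This proves the theorem. \qed

\section{Proofs for the examples}\label{app:ex}

\subsection{Proof for Proposition \ref{prop:sqrt} and Remark \ref{rem:fast}}

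For DP-SGD we have $\kappa_t=PT\eta_t$, and here $S_T\asymp\eta\sqrt T$. Put $t_1=\lceil(1+t_0)/(\eta L)^2\rceil$. If $t_1>T$, extend the sequences by the same formulas. Then
\[
R_{t_1}^2=PT\eta^2\sum_{t\le t_1}\frac1{t_0+t}\asymp\ell PT\eta^2 .
\]
Use $p(r)\le Lr$ below $R_{t_1}$, and $p(r)\le\kappa(r)/r$ above it. This gives
\[
W_T\le\frac{LR_{t_1}^2}2+\sum_{t>t_1}\frac{\eta_t\kappa_t^2}{2R_{t_1}^2}\lesssim\ell LPT\eta^2+\frac{PT\eta}{\sqrt{t_1}}\lesssim\ell LPT\eta^2 .
\]
Also $X_T\le L^2PT\sum_t\eta_t^3\lesssim LPT\eta^2$. Theorem~\ref{thm:upper} with $k=\lfloor T/2\rfloor$ now gives \eqref{eq:sqrt}. If $V(1+\log T)\le PT$, the last term of \eqref{eq:sqrt} absorbs the middle one. Combining this with $U^{\rm DP}\le\min\{G^2,2LD\}$ and Theorem~\ref{thm:tight}(c) gives $U^{\rm DP}\lesssim\ell U^{\rm ADP}$.

For the lower bounds, take $V=0$, $D=LPS_T^2$, $G\ge\max\{LR_T,\sqrt{LD}\}$ and $d\ge d_0$, where $R_T$ and $d_0$ refer to DP-SGD. Lemma~\ref{lem:gl} gives $U^{\rm ADP}\le3LPS_T$. For DP-SGD, $W_T-W_k\le L(R_T^2-R_k^2)/2\le L\kappa_{k+1}S_T$ for every $k$, so $Q\ge\min\{LD,W_T/S_T\}$. By Theorem~\ref{thm:tight}(b),
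\begin{equation}\label{eq:ratio}
U^{\rm DP}/U^{\rm ADP}\gtrsim\min\big\{LS_T,\ W_T/(LPS_T^2)\big\}.
\end{equation}

Let $\eta_t=\eta/\sqrt t$ and $T\ge(\eta L)^{-4}$. Then $LS_T\ge1/(\eta L)\ge\ell$. With $t_2=\lfloor1/(\eta L)\rfloor$, we have $LR_{t_2}^2\le2LPT\eta^2\sqrt{t_2}\le2\kappa_{t_2}$. Hence $p(r)\ge Lr/2$ on $[0,R_{t_2})$, and $W_T\ge LR_{t_2}^2/4\gtrsim\ell LPT\eta^2$. So the right side of \eqref{eq:ratio} is $\gtrsim\ell$.

For Remark~\ref{rem:fast}, insert $W_T\ge W_1=LPT\eta^2/2$ and $\eta T^{1-q}\le S_T\le\eta T^{1-q}/(1-q)$ into \eqref{eq:ratio}. \qed

\subsection{Proof for Proposition \ref{prop:long}}

We use the identities $Q_*=D/S_*=LPS_*=LD/K$ and $PS_T=\lambda D/K$. Since $\lambda\le K$, we have $\lambda Q_*\le LD\le G^2$. All three noise schedules have $\kappa_1\lesssim PS_T$, and $LS_T=\lambda K\le K^2$. So \eqref{eq:Wlog} gives $W_T\lesssim(\lambda D/K)\log K\le D$. Therefore
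\begin{equation}\label{eq:Qsimple}
Q\asymp\min\Big\{LD,\ \min_{1\le t\le T}\big[L\kappa_t+D/M_t\big]\Big\}.
\end{equation}
By Theorem~\ref{thm:tight}, it suffices to evaluate this expression.

(a) For ADP-SGD, the inner minimum is $LPS_T+D/S_T=(\lambda+1/\lambda)Q_*$.

(b) Put $M^*=S_*/\log(e\lambda)$, so that $1/L\le M^*\le S_T$. Let $t$ be the last index with $M_t\ge M^*$. Since $\eta_t\le1/(4L)$, we have $M_t\le2M^*$. Also
\[
\log(e^2S_T/M_t)\le\log\big(e^2\lambda\log(e\lambda)\big)\le2\log(e\lambda).
\]
By \eqref{eq:tdpk}, $L\kappa_t\le4Q_*\log(e\lambda)$. Finally, $D/M_t\le Q_*\log(e\lambda)$.

(c) Put $x=1-(t-1)/T$. For both stepsize schedules, $\eta x/2\le\eta_t\le\eta x$. Hence $\kappa_t\asymp PS_Tx$ and $M_t\asymp S_Tx^2$. The bracket in \eqref{eq:Qsimple} is then $\asymp Q_*\big(\lambda x+1/(\lambda x^2)\big)$, which is always at least $\lambda^{1/3}Q_*$. Since $\lambda\le LS_T\le\sqrt T$, the grid $\{1/T,2/T,\dots,1\}$ contains a point $x\in[\lambda^{-2/3},2\lambda^{-2/3}]$. At this point the bracket is $\asymp\lambda^{1/3}Q_*$. \qed

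\end{document}
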